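# An Exponential Advantage of Oscillating Step-Sizes in Non-Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic learning rates are used in the hope that they carry SGD out of bad local minima. The known guarantees for bandwidth-based step-sizes concern stationary points, and they do not distinguish an oscillating schedule from the monotone edges of its band. We prove that for global optimization the two can differ exponentially, however narrow the band is. For SGD with Gaussian noise, we give an explicit smooth function on $\mathbb R^d$ on which *every* schedule that keeps oscillating in the band, at a given time scale and strength, enters the global basin in $O(d)$ iterations. This covers cosine, triangular, sine-wave and irregular schedules at once. On the same function, *every* predetermined decaying schedule, of any magnitude and with or without warm-up, needs $e^{\Omega(d)}$ iterations to halve the initial gap. For bounded step-sizes the lower bound extends to adaptive rules, and $\Theta(d)$ cycles are necessary and sufficient. Finally, we show that the same gap in escape times occurs at any wide non-degenerate well, for almost every trigonometric ripple.

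## 1 Introduction

The step-size of stochastic gradient descent (SGD) controls both the speed of descent and the level of noise. On a non-convex problem it therefore influences which minimum is found. Cosine schedules with restarts [10] and triangular schedules [15] raise and lower the step-size repeatedly, and their success is often attributed to an ability to leave poor local minima.

Wang and Johansson [16], building on [17], analyze such schedules through a band

$$m\,\delta(t)\le \eta_t\le M\,\delta(t),$$

where $\delta$ is decreasing. They bound the gradient norm uniformly over the band, so oscillation does no harm to the rate of convergence to stationarity. Their evidence that it helps is experimental. They close by asking whether some narrower class of bandwidth step-sizes admits stronger guarantees.

There is a natural reason to doubt that oscillation helps much. The step-size acts as a temperature [14], and barriers are crossed fastest when the temperature is highest. A schedule in $[m,M]$ should then escape no faster than the constant step-size $M$, and a narrow band should make little difference. We show that this reasoning fails by an exponential factor. On a slightly rough landscape, each cycle moves the iterate a little in a direction set by the roughness, even against the large-scale slope. These gains add up over the cycles, while a monotone schedule can collect only a bounded amount.

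### 1.1 Contributions

Fix any band ratio $M/m>1$. We use an explicit family of smooth functions $f_{n,d}$ on $\mathbb R^d$, where $n$ measures the width and the depth per coordinate of a bad well.

- We prove a global convergence guarantee that is uniform over a class of *oscillating* bandwidth step-sizes. Each of them reaches the global basin of $f_{n,d}$ in $O(n)$ iterations. Under a step-decay band, the last iterate then has relative error $O(n/T)$ (Theorem 3.4).
- We prove that every predetermined decaying schedule, with or without warm-up and with no restriction on its size, needs $e^{\Omega(d)}$ iterations on $f_{d,d}$ (Theorem 4.3 and Corollary 4.4).
- We show that the number of cycles is the deciding resource. Bounded step-sizes, even adaptive ones, need either $\Omega(n)$ changes of direction or exponential time. This holds already for $d=1$ and matches the upper bound (Theorem 4.2).
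- We show that the effect needs no special well and no special ripple. For any non-constant cycle shape, the gap in escape times occurs at every non-degenerate well, once it is stretched enough, for almost every trigonometric ripple (Theorems 5.1 and 5.2).

### 1.2 Related Work

**Step-sizes and global optimization.** For small constant step-sizes, the time to reach a global minimum is exponential in the ratio of barrier height to step-size [2, 14]. The closest result to ours is by Ozgul et al. [11], in the same noise model. On a class of block-separable functions, they prove that a decaying schedule is exponentially faster than constant step-sizes of order $\epsilon/d$. We separate oscillating schedules from all decaying ones.

**Non-monotone schedules.** Hajek [4] characterized the cooling schedules under which simulated annealing converges. Hajek and Sasaki [5] gave instances on which no decreasing temperature sequence is optimal. For noiseless gradient descent, Agarwal et al. [1, Proposition 16] built a "combination lock" around one prescribed step-size sequence. Our guarantee holds under noise, for a whole class of schedules and a large set of initial points. Hiding a narrow mode beside a wide one, as we do in Theorem 4.3, is a known obstruction to tempering [18].

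**Brownian ratchets.** The mechanism that we use is the temperature ratchet of Reimann et al. [13]; see the survey [12]. Rigorous transport results for related models include [7]. Expansions of the current in a weak potential appear in [3, 9]. Collet and Martínez [3] used analyticity to show that the current is generically non-zero, and Theorem 5.2 follows their method. To our knowledge, two ingredients are new. One is an inequality that fixes the sign of the leading current for arbitrary schedules (Lemma 3.1). The other is a bound for the discrete iteration that covers all monotone step-sizes over exponentially long horizons (Lemma 4.1).

**Organization:** Section 2 describes the model. Section 3 treats oscillating step-sizes, Section 4 gives the lower bounds, and Section 5 considers general wells. Section 6 concludes. All proofs are in the appendix.

## 2 Problem Set-Up

We minimize $f:\mathbb R^d\to\mathbb R$ by the iteration $x^{t+1}=x^t-\eta_tg^t$ with $\eta_t>0$, and write $f^*=\min f$. We use the noise model of [11, 14] and of the toy example in [16].

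**Assumption 1.** The oracle returns $g^t=\nabla f(x^t)-\sigma\xi^t$, where $\sigma>0$ and the $\xi^t$ are independent $N(0,I_d)$ vectors.

Fix $0<m<M$, and put $\kappa=M/m$. Let $P$ be a positive integer and $\nu\in(0,1)$.

**Definition 1.** A deterministic schedule is *$(P,\nu)$-oscillating up to time $T$* if $\eta_t\in[m,M]$ for $t<T$, and every window of $P$ consecutive indices below $T$ contains two runs $I,I'$, each of at least $\nu P$ consecutive indices, such that

$$\min_{t\in I}\eta_t\ \ge\ \max_{t\in I'}\eta_t+\nu M .$$

Call $p:\mathbb R\to[1/\kappa,1]$ a *profile* if it is 1-periodic, piecewise Lipschitz with finitely many pieces per period, and not almost everywhere constant. Then $\eta_t=Mp(t/P)$ is $(P,\nu)$-oscillating for some $\nu=\nu(p)$ and all large $P$. Cosine with restarts, triangular, sine-wave and linear-mode cycles are examples, and a single $\nu$ serves all four. Definition 1 does not require periodicity.

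Let $\mathcal F_t$ be generated by $\xi^0,\dots,\xi^{t-1}$.

**Definition 2.** A step-size rule is *adaptive* if $\eta_t$ is $\mathcal F_t$-measurable. It has *at most $K$ monotone pieces* if, almost surely, time splits into at most $K$ intervals on each of which $\eta_t$ is monotone. A schedule is *unimodal* if it is non-decreasing up to some time and non-increasing afterwards.

**Units.** Writing $f(x)=\tfrac12\sigma^2M\,\tilde f\big(x/(\sigma M\sqrt{P/2})\big)$ reduces any $\sigma$ and $M$ to the case $M=1/P$, $\sigma^2=2P$. We use these units from now on. With $h=1/P$ and $\gamma_t=\eta_t/M$, SGD reads

$$x^{t+1}=x^t-h\gamma_t\nabla f(x^t)+\sqrt{2h}\,\gamma_t\xi^t. \tag{1}$$

A function that is 1-smooth in these units has $L=1/(PM)$ in the original ones, so the band lies well below $1/L$.

We set

$$a=\frac{\nu^6}{10^4\kappa^{12}},\qquad \theta=\frac{a^4}{2},\qquad \rho(y)=a(\sin 2y-2\sin y). \tag{2}$$

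The *ripple* $\rho$ satisfies $|\rho|\le3a$, $|\rho'|\le4a$ and $|\rho''|\le6a$.

**Assumption 2.** The window and the well are large: $P\ge P_0(\kappa,\nu)$ and $n\ge n_0(\kappa,\nu,P)$.

Both assumptions are in force in Sections 3 and 4. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa,\nu,P$ and may change from line to line.

## 3 Non-asymptotic Global Convergence of SGD with Oscillating Step-Sizes

The drift in (1) is proportional to $\gamma_t$, and the variance to $\gamma_t^2$. If time is measured by accumulated variance, the schedule enters only through the multiplier $u=1/\gamma$ of the drift. For an integer $k\ne0$, define the averaging operator

$$\mathcal R_k[u](s)=k^2\int_{-\infty}^s e^{-k^2(s-r)}u(r)\,dr .$$

We will see that the ripple produces the mean displacement $a^3\mathcal J(u)$, up to higher-order terms, where

$$\mathcal J(u)=\int_{\mathbb R}u\,\Big(\mathcal R_2[u\,\mathcal R_1u]+\mathcal R_1[u\,\mathcal R_2u]-2\,\mathcal R_1[u\,\mathcal R_1u]\Big)\,ds .$$

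Ratchet currents can in general reverse when the driving changes [12]. The following inequality shows that this cubic form never changes sign.

**Lemma 3.1.** *Let $u\ge0$ be bounded, measurable and compactly supported. Put $A=\mathcal R_1u$ and $B(s)=\int_s^\infty e^{-(r-s)}u(r)\,dr$. Then*

$$\mathcal J(u)\ \ge\ \frac12\int_{\mathbb R}(A+B)(A-B)^2\,ds .$$

Here $A$ and $B$ average the recent past and the near future of $u$. Every mismatch between them pushes the iterate in the same direction. As a result, every oscillating schedule climbs a slope of size $\theta$ at a positive speed.

**Lemma 3.2.** *There are constants $\lambda,v,C>0$ with the following property. Let the schedule be $(P,\nu)$-oscillating up to time $T$, and let*

$$Y_{t+1}=Y_t-h\gamma_t\big(\rho'(Y_t)+\theta\big)+\sqrt{2h}\,\gamma_t\xi_t \tag{3}$$

*with independent standard normal $\xi_t$. Then for all $r\le t\le T$ and every value of $Y_r$,*

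$$\mathbb E\big[e^{-\lambda(Y_t-Y_r)}\mid Y_r\big]\le Ce^{-\lambda v(t-r)} .$$

### 3.1 Convergence Under a Step-Decay Band

Our objective is a smoothed minimum of a wide rippled bowl and a deeper strongly convex bowl:

$$f_0(x)=\sum_{i=1}^d\Big(\frac{\theta x_i^2}{2n}+\rho(x_i)\Big),\qquad f_1(x)=\sum_{i=1}^d\frac{\theta x_i^2+(n-x_i)_+^2}{2n}-\frac{nd}{50},$$

$$f_{n,d}=f_0-nd\;\psi\Big(\frac{f_0-f_1}{nd}\Big). \tag{4}$$

Here $\psi(s)=50(s+\frac1{200})^2$ for $|s|\le\frac1{200}$, and $\psi(s)=s_+$ otherwise. Let

$$\Delta=f_{n,d}(0)-f^*,\qquad \Theta(x)=\frac1d\sum_i(1-x_i/n)_+^2,\qquad \mathcal B=\{x:\ \min_ix_i\ge0.9n\}.$$

**Lemma 3.3.** *The function $f=f_{n,d}$ has a 1-Lipschitz gradient and a unique global minimizer $x^*\in\mathcal B$, and $nd/60\le\Delta\le nd/50$. Near every point of $\mathcal B$ we have $f=f_1$. If $\Theta(x)\ge1/16$, then $f=f_0$ near $x$ and $f(x)-f^*>\Delta/2$.*

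We use a step-decay band with growing stages, as in [16]. Stage $k=1,\dots,N$ has $2^{k-1}S$ iterations and deterministic step-sizes in $[2^{1-k}m,\,2^{1-k}M]$. The total number of iterations is $T=(2^N-1)S$.

**Theorem 3.4.** *There is a constant $C_0$ such that the following holds. Let $f=f_{n,d}$, $\|x^0\|_\infty\le n$ and $S\ge C_0n$. Take any schedule in the step-decay band that is $(P,\nu)$-oscillating up to time $S$. Then there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-CdSe^{-cn}$ on which $x^t\in\mathcal B$ for all $S\le t\le T$, and*

$$\mathbb E\big[(f(x^T)-f^*)\,\mathbf 1_{\mathcal E}\big]\le C\Delta\,\frac ST .$$

**Remark 3.5 (One function for all cycle shapes).** The function depends on the noise level and on the parameters $m,M,P,\nu$ of the class, but not on the schedule. The guarantee concerns the last iterate, and the algorithm never evaluates $f$.

## 4 Lower Bounds for SGD with Monotone Step-Sizes

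We now show that monotone step-sizes cannot exploit a ripple. A diffusion approximation is not enough here, because the horizon is exponential and the step-sizes may be arbitrarily small or large. We instead construct a Lyapunov function for each step-size and bound the cost of switching between them.

**Lemma 4.1.** *Let $q$ be a real trigonometric polynomial with zero mean, and let $b\in(0,1]$. There are $P_0,c,C>0$, depending only on $q$ and $b$, such that the following holds for $P\ge P_0$ and $\bar\gamma\ge1$. Let*

$$y_{t+1}=y_t-h\gamma_t\big(q'(y_t)+g_t\big)+\sqrt{2h}\,\gamma_t\xi_t,$$

*where $y_t,g_t,\gamma_t$ are $\mathcal F_t$-measurable and $\xi_t$ is standard normal and independent of $\mathcal F_t$. Suppose that $(\gamma_t)_{t<T}$ lies in $(0,\bar\gamma]$ and has at most $K$ monotone pieces. Let $\tau$ be a stopping time and let $y_0\le\ell$. Assume that for $t<\min(\tau,T)$:*

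1. *$g_t\ge b$ whenever $y_t>\ell$;*
2. *$y_t-h\gamma_tg_t\le\ell+\bar\gamma$ whenever $y_t\le\ell$.*

*Then for every $z>0$,*

$$\mathbb P\Big(\max_{t\le\min(\tau,T)}y_t\ge\ell+z\Big)\le T\exp\big(CK-cz/\bar\gamma\big).$$

**Theorem 4.2.** *Let $f=f_{n,d}$, $x^0=0$ and $\bar\eta\ge M$. For every adaptive rule with $\eta_t\le\bar\eta$ and at most $K$ monotone pieces,*

$$\mathbb P\Big(\min_{t\le T}f(x^t)-f^*\le\frac\Delta2\Big)\le dT\exp\Big(CK-c\,n\frac{M}{\bar\eta}\Big).$$

**The number of cycles.** Take $\bar\eta=2/L$, or any other cap that does not grow with $n$, and let $d$ be at most polynomial in $n$. Success in time $e^{o(n)}$ then requires $K=\Omega(n)$. Theorem 3.4 succeeds with $K=O(n)$, for example with triangular cycles in the first stage and constant step-sizes in each later stage. Hence $\Theta(n)$ cycles are necessary and sufficient. In particular, neither decay on plateaus nor $o(n)$ warm restarts can replace sustained oscillation.

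In one dimension, a single huge step can land in the global basin by luck. In high dimension the cap can be removed altogether.

**Theorem 4.3.** *Let $f=f_{n,d}$, $x^0=0$ and $T\le e^{cn}$. For every deterministic unimodal schedule, with no bound on its size,*

$$\mathbb P\Big(\min_{t\le T}f(x^t)-f^*\le\frac\Delta2\Big)\le Te^{-d/25}.$$

Taking $n=d$ and $S=\lceil C_0d\rceil$, and applying Markov's inequality in Theorem 3.4, gives our main result.

**Corollary 4.4 (Exponential separation in every band).** *Fix $M/m>1$, $\nu$ and $P\ge P_0(\kappa,\nu)$. For all large $d$, SGD on $f_{d,d}$ from $x^0=0$ behaves as follows.*

1. *For each $\varepsilon\in(0,1)$ there is $T=O(d/\varepsilon)$ such that every schedule in the step-decay band whose first stage is $(P,\nu)$-oscillating achieves $f(x^T)-f^*\le\varepsilon\Delta$ with probability at least $0.99$.*
2. *Every deterministic unimodal schedule has $f(x^t)-f^*>\Delta/2$ for all $t\le e^{cd}$, with probability at least $1-e^{-cd}$.*

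**Remark 4.5 (Comparison with [11]).** The lower bound in [11] applies to small constant step-sizes. Corollary 4.4 applies to all constant step-sizes and all decaying schedules, including those that win in [11], even when they are tuned with full knowledge of $f$. On the other hand, the class in [11] contains standard benchmarks, while $f_{n,d}$ is constructed for the purpose.

## 5 Escape from General Local Minima

Let $F\in C^2(\mathbb R^d)$ satisfy $\|\nabla F\|\le1$ and have a local minimum at the origin with positive definite Hessian. Since the noise is isotropic, we may choose coordinates in which this Hessian is diagonal. We stretch the well and add a ripple in one coordinate:

$$f(x)=\theta n\,F(x/n)+\rho(x_1). \tag{5}$$

The depth of the well grows linearly in $n$, while the ripple stays bounded.

**Theorem 5.1.** *Fix $0<r<R$. For all sufficiently large $P$ there are $c,C>0$, independent of $n$, such that SGD on (5) from $x^0=0$ satisfies the following.*

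1. *If the schedule is $(P,\nu)$-oscillating up to time $T\ge Cn$, then $\mathbb P(\|x^T\|\le Rn)\le Ce^{-cn}$.*
2. *If the rule is adaptive, has at most $K$ monotone pieces and is bounded by $\bar\eta\ge M$, then*
$$\mathbb P\Big(\max_{t\le T}\|x^t\|\ge rn\Big)\le T\exp(CK-cnM/\bar\eta).$$

The particular ripple $\rho$ serves only to handle all oscillating schedules at once. For a fixed cycle shape, almost any ripple of any amplitude will do.

**Theorem 5.2.** *Fix a profile $p$ and an integer $k\ge2$. For Lebesgue-almost every zero-mean trigonometric polynomial $q$ of degree at most $k$, there is $\theta_q\in(0,1]$ such that Theorem 5.1 holds with $(\rho,\theta)$ replaced by $(q,\theta_q)$, and with part 1 restricted to the schedule $\eta_t=Mp(t/P)$.*

**Remark 5.3 (Oscillation can also hurt).** These theorems apply equally when the origin is the global minimizer of $F$. An oscillating schedule is then expelled from a good well in which monotone schedules remain. Thus the band alone does not determine which basin SGD occupies, however narrow it is.

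## 6 Conclusion

Oscillation inside an arbitrarily narrow band can reduce the time that SGD needs to find a global minimum from exponential to linear. One function shows this for a whole class of cyclic and irregular schedules, against all predetermined decaying ones.

The results assume additive Gaussian noise, long cycles and gentle large-scale slopes, and the constants are far from practical. They do not show that this mechanism is at work in neural network training, nor do they explain gains from only a few cycles. It remains open to treat momentum, and to extend Theorem 4.3 to adaptive rules.

## A Proofs of Lemmas and Theorem in Section 3

**Proof of Lemma 3.1.** Put $Z=\mathcal R_2[A^2]$. The functions $A,B,Z$ are non-negative, Lipschitz and exponentially decaying. Almost everywhere,

$$A'=u-A,\qquad B'=B-u,\qquad Z'=4(A^2-Z).$$

Hence $uA=A^2+\frac12(A^2)'$ and $\int uA^2=\int A^3$. Since $\mathcal R_2=4(4+\partial_s)^{-1}$, we get $\mathcal R_2[uA]=2A^2-Z$. Integration by parts gives

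$$\int uZ=\int A(Z-Z')=5\int AZ-4\int A^3 .$$

The operator $\mathcal R_2$ is convolution with a probability density. By the inequalities of Hölder and Young, $\int AZ\le\|A\|_3\|A^2\|_{3/2}=\int A^3$. Therefore

$$\int u\,\mathcal R_2[uA]=6\int A^3-5\int AZ\ \ge\ \int A^3. \tag{6}$$

The second term of $\mathcal J$ equals $\int u\,\mathcal R_2^*[uB]$, where $\mathcal R_2^*$ is the adjoint of $\mathcal R_2$. This is the left side of (6) for the reflected function $u(-s)$, so it is at least $\int B^3$.

For the third term,

$$\int u\,\mathcal R_1[uA]=\int uAB=\int A^2\Big(B-\frac{B'}2\Big)=\frac12\int(A^2B+A^3).$$

By reflection, this also equals $\frac12\int(AB^2+B^3)$. Using each expression once,

$$\mathcal J(u)\ge\frac12\int\big(A^3+B^3-A^2B-AB^2\big)=\frac12\int(A+B)(A-B)^2 .\qquad\square$$

**Proof of Lemma 3.2.** Let $j=\nu^6/(25\kappa^8)$, so that $a=j/(400\kappa^4)$. Put $Q=\lceil40/(a^3j)\rceil$ and assume $P\ge900a^{-6}$. We first study a block of $QP$ iterations, indexed from $0$, with $Y_0$ uniform on $[0,2\pi)$.

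*Step 1: interpolation.* Let $s_t=\sum_{r<t}h\gamma_r^2$ and $s_*=s_{QP}$, so that $1\le Q/\kappa^2\le s_*\le Q$. Set $u=1/\gamma_t\in[1,\kappa]$ on $[s_t,s_{t+1})$, and $u=0$ outside $[0,s_*)$. With a Brownian motion $W$, we can realize (3) as $Y_t=X_{s_t}$, where

$$dX_s=u(s)\big(-\rho'(X_s)+e_s\big)ds+\sqrt2\,dW_s,\qquad e_s=\rho'(X_s)-\rho'(X_{s_t})-\theta\quad\text{on }[s_t,s_{t+1}).$$

Here $\mathbb E|e_s|\le\theta+6a(h+\sqrt{2h})\le a^4$.

*Step 2: expansion of the mean.* Let $\varphi_k(s)=\mathbb Ee^{ikX_s}$. Then $\varphi_0=1$, and $\varphi_k(0)=0$ for $k\ne0$. Since $-\rho'(y)=2a(\cos y-\cos2y)$, Itô's formula gives, for $k\ne0$,

$$\varphi_k=\frac ik\,\mathcal R_k\Big[u\big(a(\varphi_{k+1}+\varphi_{k-1}-\varphi_{k+2}-\varphi_{k-2})+r_k\big)\Big],\qquad|r_k|\le a^4. \tag{7}$$

Put $\epsilon=\kappa a\le1$. The operators $\mathcal R_k$ do not increase the supremum norm, so $|\varphi_k|\le5\epsilon$ for $k\neq0$. Inserting this into (7) shows that, with errors at most $21\epsilon^2$,

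$$\varphi_{\pm1}=\pm ia\,\mathcal R_1u,\qquad\varphi_2=-\frac{ia}2\,\mathcal R_2u,\qquad\varphi_3=\varphi_4=0 .$$

A second insertion gives, with errors at most $64\epsilon^3$ and $32\epsilon^3$ respectively,

$$\operatorname{Re}\varphi_1=a^2\,\mathcal R_1\big[u(\tfrac12\mathcal R_2u-\mathcal R_1u)\big],\qquad\operatorname{Re}\varphi_2=-\tfrac12a^2\,\mathcal R_2[u\,\mathcal R_1u].$$

Since $\frac d{ds}\mathbb EX_s=2au\operatorname{Re}(\varphi_1-\varphi_2)+u\,\mathbb Ee_s$, we obtain

$$\mathbb E[Y_{QP}-Y_0]\ge a^3\mathcal J(u)-200\,\kappa^4a^4Q. \tag{8}$$

*Step 3: each window contributes at least $j$ to $\mathcal J(u)$.* Let $w=(A+B)/2$. Then $w'=(B-A)/2$ and $w-w''=u$. On $[0,s_*]$ we have $A+B\ge2-e^{-s}-e^{-(s_*-s)}\ge\frac12$. Lemma 3.1 therefore gives $\mathcal J(u)\ge\int_0^{s_*}(w')^2$.

Split the block into $Q$ windows. Each corresponds to an interval $\mathcal W$ of length at most 1. By Definition 1, $\mathcal W$ contains two disjoint intervals of length $l=\nu/\kappa^2$ such that every value of $u$ on the first exceeds every value on the second by at least $\nu$.

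Let $\zeta$ be the symmetric tent function of unit mass on the first interval, minus that on the second. Let $\bar\zeta$ be the primitive of $\zeta$ that vanishes outside $\mathcal W$. Then $|\zeta'|\le4/l^2$ and $|\bar\zeta|\le1$, so

$$\nu\le\int u\zeta=\int w'(\zeta'-\bar\zeta)\le\frac5{l^2}\Big(\int_{\mathcal W}(w')^2\Big)^{1/2}.$$

Thus $\mathcal J(u)\ge Qj$, and the right side of (8) is at least $a^3Qj/2\ge20$.

*Step 4: arbitrary starting points.* The map $y\mapsto y-h\gamma_t(\rho'(y)+\theta)$ is increasing and commutes with translation by $2\pi$. Under the same noise, the displacements from any two starting points therefore differ by at most $2\pi$. So the block displacement $D$ has mean at least 10 from every starting point.

Moreover, $|D|$ is at most $Q$ plus the modulus of a centered Gaussian of variance at most $2Q$. Hence, for a sufficiently small $\lambda=\lambda(Q)$,

$$\mathbb Ee^{-\lambda D}\le1-10\lambda+\tfrac12\lambda^2\,\mathbb E\big[D^2e^{\lambda|D|}\big]\le e^{-\lambda}.$$

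An incomplete block contributes a bounded factor. Conditioning block by block proves the lemma with $v=1/(QP)$. $\square$

**Proof of Lemma 3.3.** Let $s=(f_0-f_1)/(nd)$. Then $|s-\frac1{50}+\frac12\Theta|\le3a/n$. So $s<-\frac1{200}$ when $\Theta\ge\frac1{16}$. On $\mathcal B$ we have $\Theta\le\frac1{100}$, and hence $s>\frac1{200}$. This proves the two local identities.

The minimizer $x^*=\frac n{1+\theta}(1,\dots,1)$ of $f_1$ lies in $\mathcal B$, and

$$-\frac{nd}{50}\le f_1(x^*)\le nd\Big(\frac\theta2-\frac1{50}\Big)\le-\frac{nd}{60}.$$

Wherever $f\ne f_1$, we have $f\ge f_0-\frac{nd}{200}\ge-3ad-\frac{nd}{200}>-\frac{nd}{60}$. Hence $x^*$ is the unique global minimizer. Since $f(0)=0$, the bounds on $\Delta$ follow. If $\Theta\ge\frac1{16}$, then $f-f^*\ge\Delta-3ad>\Delta/2$.

With $\omega=\psi'(s)\in[0,1]$, we have $\nabla f=(1-\omega)\nabla f_0+\omega\nabla f_1$, that is,

$$\partial_if(x)=\frac{\theta x_i}n+(1-\omega)\rho'(x_i)-\omega\,(1-x_i/n)_+ . \tag{9}$$

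The weight $\omega$ varies only where $\Theta<\frac1{16}$, and there $\|\nabla f_0-\nabla f_1\|\le(\frac14+4a)\sqrt d$. Since $\psi'$ is 100-Lipschitz, the Lipschitz constant of $\nabla f$ is at most $6a+2/n+7/n\le1$. $\square$

**Proof of Theorem 3.4.** Put $\mu=\theta/n$.

*Step 1: reaching the basin.* By (9), and since $4a\le0.01$,

$$\partial_if(x)\le\rho'(x_i)+\theta\ \ \text{ if }x_i\le0.99n,\qquad x_i-\eta_t\partial_if(x)\ge0.99n-1\ \ \text{ if }x_i>0.99n .$$

The update in (3) is increasing in $Y_t$. So, as long as $x_i^t\le0.99n$, the coordinate dominates the chain (3) started from the same value and driven by the same noise.

Suppose that $x_i^S<0.98n$. If the coordinate never exceeded $0.99n$, then $Y_S-Y_0\le2n$. By Lemma 3.2, this has probability at most $Ce^{-\lambda n}$ when $S\ge3n/v$.

Otherwise, let $r<S$ be the last time with $x_i^r>0.99n$, and start (3) from $x_i^{r+1}$ at time $r+1$. Then

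$$\sqrt{2h}\,\gamma_r\xi_i^r+Y_S-Y_{r+1}\le1-0.01n .$$

For fixed $r$, this has probability at most $Ce^{-0.01\lambda n}e^{-\lambda v(S-r)}$. Summing over $r$ and $i$ gives $\min_ix_i^S\ge0.98n$ with probability at least $1-Cde^{-cn}$.

*Step 2: staying in the basin.* Let $\tilde x^t$, $t\ge S$, be SGD on $f_1$ started from $x^S$ with the same noise. It agrees with $x^t$ as long as it stays in $\mathcal B$. Its noiseless coordinate update is increasing, and it moves any value at most $0.98n$ to the right by at least $0.01\eta_t$. So $V_t=(0.98n-\tilde x_i^t)_+$ satisfies

$$V_{t+1}\le(V_t+\delta_t)_+,\qquad\delta_t=-0.01h\gamma_t-\sqrt{2h}\,\gamma_t\xi_i^t .$$

If $V_S=0$ and some $V_t$ exceeds $0.08n$, then some sum $\delta_r+\dots+\delta_{t-1}$ with $r\ge S$ exceeds $0.08n$. For $r$ in stage $k$, all later $\gamma_t$ are at most $2^{1-k}$. Hence $\exp\big(0.01\cdot2^{k-1}(\delta_r+\dots+\delta_{t-1})\big)$ is a supermartingale in $t$. By the maximal inequality, the total failure probability is at most

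$$d\sum_{k\ge2}2^{k-1}S\exp\big(-0.0008\cdot2^{k-1}n\big)\le CdSe^{-cn}.$$

Let $\mathcal E$ be the event that neither step fails.

*Step 3: the rate.* By (9), $x_i\partial_if\ge\mu x_i^2-2|x_i|$ and $|\partial_if|\le2+2|x_i|/n$. For $n\ge16/\theta$, these bounds give

$$\mathbb E(x_i^{t+1})^2\le(1-\mu\eta_t)\,\mathbb E(x_i^t)^2+18\eta_t/\mu .$$

Hence $\mathbb E\|x^S-x^*\|^2\le Cn^2d$.

The function $f_1$ is $\mu$-strongly convex and $(2/n)$-smooth, so

$$\mathbb E\|\tilde x^{t+1}-x^*\|^2\le(1-\mu\eta_t)\,\mathbb E\|\tilde x^t-x^*\|^2+2d\,\eta_t\gamma_t .$$

Let $E_k$ be this mean squared distance at the end of stage $k$. The step-sizes in each stage sum to at least $mS$, and $\mu mS\ge\ln4$ when $C_0$ is large. Thus $E_k\le E_{k-1}/4+2^{2-k}d/\mu$. It follows that $2^NE_N\le2E_1+8d/\mu\le Cn^2d$. Finally,

$$\mathbb E\big[(f(x^T)-f^*)\mathbf 1_{\mathcal E}\big]\le\mathbb E[f_1(\tilde x^T)-f^*]\le E_N/n\le Cnd\,2^{-N}\le C\Delta S/T .\qquad\square$$

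## B Proofs of Lemma and Theorems in Section 4

**Proof of Lemma 4.1.** Constants in this proof depend only on $q$ and $b$. Write $q'=\sum_{k\ge1}q_k$, where $q_k$ is a sinusoid of frequency $k$. Let $G=1+\sum_kk\|q_k\|_\infty$, which bounds $|q|$, $|q'|$ and $|q''|$. Set

$$\Gamma=4G^2/b,\qquad\lambda=b/(18G^2\bar\gamma).$$

We construct functions $U_\gamma$, $0<\gamma\le\bar\gamma$, with three properties.

- **(U1)** $|U_\gamma(y)-y|\le C\bar\gamma$ for all $y$.
- **(U2)** If $g\ge b$ and $y^+=y-h\gamma(q'(y)+g)+\sqrt{2h}\,\gamma\xi$, then $\mathbb Ee^{\lambda U_\gamma(y^+)}\le e^{\lambda U_\gamma(y)}$.
- **(U3)** Along any monotone sequence, $\sum_t\|U_{\gamma_{t+1}}-U_{\gamma_t}\|_\infty\le C\bar\gamma$.

A monotone sequence crosses $\Gamma$ at most once. By (U1), it suffices to check (U3) on each side of $\Gamma$.

*Step 1: small step-sizes, $\gamma\le\Gamma$.* We use the scale function of a diffusion with half the slope. Define

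$$V(y)=q(y)+\frac{by}2,\qquad H_\gamma(y)=\int_{-\infty}^ye^{V(x)/\gamma}dx,\qquad U_\gamma=\frac{2\gamma}b\ln H_\gamma .$$

Since $|q|\le G$, for every $\gamma>0$ we have

$$\Big|\frac{2\gamma}b\ln H_\gamma(y)-y\Big|\le\frac2b\Big(G+\gamma\Big|\ln\frac{2\gamma}b\Big|\Big). \tag{10}$$

This gives (U1).

For (U2), we may take $g=b$ because $H_\gamma$ is increasing. Put $X=\sqrt{2h}\,\xi-h(q'(y)+b)$. Then

$$H_\gamma(y+\gamma X)-H_\gamma(y)=\gamma e^{V(y)/\gamma}\,\Phi(X),\qquad\Phi(x)=\int_0^xe^{(V(y+\gamma r)-V(y))/\gamma}dr .$$

We have $\Phi(0)=0$, $\Phi'(0)=1$ and $\Phi''(0)=q'(y)+b/2$. Also $|\Phi'''(x)|\le Ce^{C|x|}$, uniformly in $y$ and $\gamma\le\Gamma$. Taylor's formula gives

$$\mathbb E\Phi(X)=-h\big(q'(y)+b\big)+h\big(q'(y)+b/2\big)+O(h^{3/2})\le0$$

for $P\ge P_0$. Now $e^{\lambda U_\gamma}=H_\gamma^{2\lambda\gamma/b}$, and the exponent is at most 1. Jensen's inequality gives (U2).

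For (U3), let $\pi=e^{V/\gamma}/H_\gamma(y)$, a probability density on $(-\infty,y]$. Differentiation gives

$$\partial_\gamma\big(\gamma\ln H_\gamma(y)\big)=-\int\pi\ln\pi .$$

Since $V$ is $2G$-Lipschitz, $H_\gamma(y)\ge\gamma e^{V(x)/\gamma}/(2G)$ for every $x\le y$. So $\pi\le2G/\gamma$, and the derivative is at least $\ln(\gamma/2G)$.

The map $\gamma\mapsto\gamma\ln H_\gamma(y)$ is convex, being the perspective of a log-Laplace transform. On $(0,\Gamma]$, its derivative is therefore at most its increment over $[\Gamma,\Gamma+1]$, which is at most $C$ by (10). Thus $\sup_y|\partial_\gamma U_\gamma(y)|\le C(1+|\ln\gamma|)$. This is integrable on $(0,\Gamma]$, which proves (U3).

*Step 2: large step-sizes, $\gamma>\Gamma$.* Define

$$U_\gamma(y)=y-h\gamma q'(y)+\chi_\gamma(y),\qquad\chi_\gamma=-\sum_k\frac{h\gamma}{e^{k^2h\gamma^2}-1}\,q_k .$$

The $k$-th fraction equals $\frac1{k^2\gamma}\cdot\frac s{e^s-1}$ with $s=k^2h\gamma^2$. It is decreasing in $\gamma$ and at most $1/(k^2\gamma)$. This gives (U1) and (U3), as well as $|\chi_\gamma'|\le G/\gamma\le\frac14$.

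Let $w=y-h\gamma(q'(y)+g)$. Since $\mathbb Eq_k(y^+)=e^{-k^2h\gamma^2}q_k(w)$, we have $\mathbb EU_\gamma(y^+)=w+\chi_\gamma(w)$. This is increasing in $w$, so it is largest when $g=b$. Hence

$$\mathbb EU_\gamma(y^+)\le U_\gamma(y)-h\gamma b+2hG^2\le U_\gamma(y)-h\gamma b/2 .$$

As a function of $\xi$, $U_\gamma(y^+)$ is the sum of a $2\sqrt{2h}\,\gamma$-Lipschitz term and a term bounded by $Gh\gamma$. Apply Cauchy–Schwarz, then Gaussian concentration [8] to the first term and Hoeffding's lemma to the second. This yields

$$\mathbb Ee^{\lambda U_\gamma(y^+)}\le\exp\big(\lambda U_\gamma(y)-\lambda h\gamma b/2+9G^2\lambda^2h\gamma^2\big)\le e^{\lambda U_\gamma(y)} .$$

*Step 3: excursions.* Set $\gamma_T=\gamma_{T-1}$. Fix $r<T$ and condition on $\mathcal F_r$, on the event $\{r<\tau,\ y_r\le\ell\}$. Hypothesis 2 gives $\mathbb E[e^{\lambda(y_{r+1}-\ell)}\mid\mathcal F_r]\le C$. For $t\ge r+1$, let

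$$Z_t=\exp\Big(\lambda\big(U_{\gamma_t}(y_t)-\ell\big)-\lambda\sum_{s=r+1}^{t-1}\|U_{\gamma_{s+1}}-U_{\gamma_s}\|_\infty\Big).$$

Stop this process at $\min(\tau,T)$ or when $y_t\le\ell$, whichever comes first. By hypothesis 1 and (U2), it is then a supermartingale. By (U1), its initial mean is at most $C$.

By (U1) and (U3), the sum in the exponent is at most $CK\bar\gamma$. So $y_t\ge\ell+z$ implies $Z_t\ge e^{\lambda z-CK}$. By the maximal inequality, this excursion reaches $\ell+z$ with probability at most $e^{CK-\lambda z}$, after enlarging $C$. Every visit to $[\ell+z,\infty)$ is preceded by a last time $r$ with $y_r\le\ell$, so a union bound over $r$ completes the proof. $\square$

**Proof of Theorem 4.2.** Let $\bar\gamma=\bar\eta/M$. We may assume $\bar\gamma\le n$, since otherwise the bound is trivial. Let $\tau$ be the first time that some coordinate is at least $n/2$. Before $\tau$ we have $\Theta\ge\frac14$, so $f=f_0$ locally and $f-f^*>\Delta/2$.

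Apply Lemma 4.1 to each coordinate with $q=\rho$, $g_t=\theta y_t/n$, $b=\theta/4$ and $\ell=z=n/4$. Hypothesis 2 holds because $0\le1-h\gamma_t\theta/n\le1$. A union bound over the coordinates gives the result. $\square$

**Proof of Theorem 4.3.** Consider SGD on $f_0$. It agrees with SGD on $f$ until $\Theta<\frac1{16}$. With $\mu=\theta/n$, its coordinates are independent copies of

$$y_{s+1}=\alpha_sy_s-\eta_s\rho'(y_s)+\sigma\eta_s\xi_s,\qquad\alpha_s=1-\mu\eta_s,\qquad y_0=0 .$$

We claim that

$$\mathbb P(y_t\le n/2)\ge0.4\qquad\text{for each }t\le T. \tag{11}$$

Given (11), Hoeffding's inequality shows that at least $d/4$ coordinates are at most $n/2$ at time $t$, except with probability $e^{-2(0.15)^2d}\le e^{-d/25}$. In that case $\Theta\ge\frac1{16}$. Lemma 3.3 and a union bound over $t$ then prove the theorem.

*Step 1: the two outer phases.* Fix $t$, and define $\Gamma_1\ge1$ by $4ae^{-h\Gamma_1^2}=\theta/8$. By unimodality, the indices $s<t$ with $\gamma_s>\Gamma_1$ form an interval $[t_0,t_1)$. If there are none, put $t_0=t_1=t$.

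Outside this interval we use Lemma 4.1 with $\bar\gamma=\Gamma_1$, $K=2$ and $b=\theta/16$. Hypothesis 2 holds because $n$ is large. Applying the lemma to $\pm y$ with $\ell=z=n/16$ gives $|y_{t_0}|\le n/8$. Applying it from time $t_1$ with $\ell=z=n/4$ shows that $y_{t_1}\le n/4$ implies $y_t\le n/2$. For $T\le e^{cn}$ with $c$ small, each statement fails with probability at most $0.01$. This proves (11) when $t_0=t_1$.

*Step 2: the middle phase.* For $s\in[t_0,t_1)$, put $p_s=\eta_s\prod_{s<r<t_1}\alpha_r$, and let $\Sigma^2=\sum_sp_s^2$. Then

$$y_{t_1}=y_{t_0}\prod_{r=t_0}^{t_1-1}\alpha_r+\sigma\Sigma Z-\sum_sp_s\rho'(y_s),$$

where $Z$ is standard normal. Let $\beta_{t_0}=\rho'(y_{t_0})$, and let $\beta_s=\mathbb E[\rho'(y_s)\mid\mathcal F_{s-1}]$ for $s>t_0$. Gaussian smoothing gives

$$|\beta_s|\le4ae^{-h\gamma_{s-1}^2}\le\theta/8\qquad(s>t_0).$$

The martingale sum $\mathcal M=\sum_sp_s(\rho'(y_s)-\beta_s)$ satisfies $\mathbb E\mathcal M^2\le16a^2\Sigma^2$. We show that, when $|y_{t_0}|\le n/8$,

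$$\Big|y_{t_0}\prod_r\alpha_r\Big|+\sum_s|p_s\beta_s|\le\frac n4+\frac\Sigma2 . \tag{12}$$

If all $\alpha_s\ge0$, then $\mu\sum_sp_s\le1$ by telescoping. The left side of (12) is then at most $n/8+4a\Sigma+n/8$.

Otherwise, by unimodality, the indices with $\alpha_s<0$ form an interval $[s_0,s_1]$. Since $|\alpha_{s_0}|\le\mu\eta_{s_0}$, we have $|\prod_{r\ge s_0}\alpha_r|\le\mu|p_{s_0}|\le\mu\Sigma$. We bound the contributions to (12) in turn.

- The initial term is at most $\theta\Sigma/8$.
- Telescoping gives $\sum_{s<s_0}|p_s|\le\Sigma$, so the indices $s\le s_0$ contribute at most $8a\Sigma$.
- For $s_0<s\le s_1$ we have $h\gamma_{s-1}^2\ge n^2$. These indices contribute at most $e^{-n^2}\sqrt T\,\Sigma\le\Sigma/10$.
- The indices $s>s_1$ contribute at most $n/8$, again by telescoping.

This proves (12). Therefore, when $|y_{t_0}|\le n/8$,

$$y_{t_1}\le\frac n4+\Sigma\Big(\sigma Z+\frac12\Big)+|\mathcal M| .$$

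Since $\sigma=\sqrt{2P}\ge10$, we have $\mathbb P(\sigma Z\le-1)\ge0.45$. By Chebyshev's inequality, $\mathbb P(|\mathcal M|>\Sigma/2)\le64a^2\le0.01$. Together with Step 1, this gives $\mathbb P(y_t\le n/2)\ge0.45-0.03$, which proves (11). $\square$

## C Proofs of Theorems in Section 5

**Proof of Theorem 5.1.** We have $\partial_1f(x)\le\rho'(x_1)+\theta$ everywhere, so $x_1^t$ dominates the chain (3). Lemma 3.2 gives

$$\mathbb P(x_1^T\le Rn)\le Ce^{\lambda Rn-\lambda vT},$$

which proves part 1.

For part 2, write $\partial_iF(z)=\lambda_iz_i+o(\|z\|)$ with all $\lambda_i>0$. Choose $r'>0$ so small that the cube $\|z\|_\infty\le2r'$ lies in the open ball of radius $r$, and such that on this cube

$$\operatorname{sign}(z_i)\,\partial_iF(z)\ge\tfrac12r'\min_k\lambda_k\qquad\text{whenever }|z_i|>r'.$$

Let $\tau$ be the first time that $\|x^t\|_\infty\ge2r'n$. Apply Lemma 4.1 to the $2d$ processes $\pm x_i^t$, with $\ell=z=r'n$ and $b=\frac12\theta r'\min_k\lambda_k$. The ripple is $\rho(\pm\,\cdot)$ for $i=1$ and zero otherwise. Hypothesis 2 holds because $|g_t|\le\theta\le1$. A union bound completes the proof. $\square$

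**Proof of Theorem 5.2.** The proof of part 2 above applies to every $q$ and every $\theta_q\in(0,1]$. For part 1, consider the diffusion

$$dX_\tau=-p(\tau)\,q'(X_\tau)\,d\tau+\sqrt2\,p(\tau)\,dW_\tau. \tag{13}$$

Let $\Pi_q$ be its transition operator over one period, acting on continuous $2\pi$-periodic functions. Let $D_q(y)=\mathbb E_y[X_1-y]$.

*Step 1: the mean velocity is analytic.* By Girsanov's theorem, the law of (13) over one period has density

$$\exp\Big(-\frac1{\sqrt2}\int_0^1q'(X_\tau)\,dW_\tau-\frac14\int_0^1q'(X_\tau)^2\,d\tau\Big)$$

with respect to the law for $q=0$. This expression is entire in the coefficients of $q$. Its moments are bounded locally uniformly in those coefficients and uniformly in $y$. Hence $\Pi_q$ and $D_q$ are analytic in $q$.

For real $q$, the diffusion is uniformly elliptic with bounded drift, so its transition density on the circle is bounded below. By Doeblin's theorem, the powers of $\Pi_q$ converge geometrically to the projection given by a unique invariant measure $\pi_q$. In particular, 1 is a simple isolated eigenvalue. The spectral projection of such an eigenvalue depends analytically on the operator [6, Chapter VII]. So $J(q)=\int D_q\,d\pi_q$ is real-analytic on $\mathbb R^{2k}$. Moreover, uniformly in $y$ and in the integer $Q$,

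$$\mathbb E_y[X_Q-y]=\sum_{l<Q}\Pi_q^lD_q(y)=QJ(q)+O(1).$$

*Step 2: it is not identically zero.* Take $\nu=\nu(p)$ in (2). After the time change $ds=p(\tau)^2d\tau$, Steps 2 and 3 of the proof of Lemma 3.2 apply to (13) with $q=\rho$ and $e_s=0$, for every large $Q$. They give $J(\rho)\ge a^3j/2>0$. The zero set of a non-zero real-analytic function has measure zero, so $J(q)\ne0$ for almost every $q$.

*Step 3: return to SGD.* Fix such a $q$. Choose $Q$ so that the mean displacement over $Q$ periods, in the direction $\operatorname{sign}J(q)$, is at least 20 from every starting point.

The coordinate $x_1^t$ follows the Euler scheme for (13) with mesh $h$, plus an adapted drift of size at most $\theta_q$. Couple the two by the same Brownian motion. By Gronwall's inequality, their mean distance after $Q$ periods is at most $C(p,q,Q)(\theta_q+\sqrt h)$. Choose $\theta_q$ and $h$ so that this is at most 10.

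Each block of $QP$ iterations that starts at a multiple of $P$ then has conditional mean displacement at least 10 in the direction $\operatorname{sign}J(q)$. That displacement is bounded by a constant plus the modulus of a Gaussian of bounded variance. The exponential estimate in Step 4 of the proof of Lemma 3.2 therefore applies, and part 1 follows as in Theorem 5.1. $\square$
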